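# Worst-Case Length of Sequential Patterns for Data Screening

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data screening removes from a traffic log every packet that takes part in a match of one of a few sequential patterns. We ask how long $K$ such patterns must be to remove all but a fraction $\varepsilon$ of an arbitrary log. Suppose that the log has at most $k$ distinct events, lasts at most $B$ times the maximum delay, and has no silence longer than that delay. For fixed $K$ and $0<\varepsilon<1$ and for large $k$, we prove that the worst-case length is $B\,k^{\Theta(\varepsilon^{-1/K})}$, with absolute constants in the exponent. In particular, every word over $k$ letters has a subsequence of length $k^{O(1/\varepsilon)}$ whose occurrences cover all but a fraction $\varepsilon$ of its positions, and the order of this exponent is optimal. Covering all positions is known to require exponential length in the worst case.**

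***Index Terms*—data screening, event delay sequence, cover rate, subsequence cover, common subsequence.**

## I. Introduction

A network monitor receives far more packets than an analyst can inspect, and most of them come from familiar attacks. Tsuruta, Shoudai and Takeuchi [1] proposed to describe such traffic by *event delay sequences* (ED sequences) and to delete every packet that belongs to a match. The deleted fraction is the *cover rate*. For example, suppose that the events $c,a,b,b,a,c,b,c$ arrive within half a second. The matches of

$$a\xrightarrow{0.5}b\xrightarrow{0.5}c$$

contain every packet except the first, so the cover rate is $7/8$.

Matches may overlap freely. Hence a pattern can cover much more than its own length, even in a log with no evident structure. It is shown in [1] that deciding whether $K$ sequences of length 3 reach a given cover rate is NP-complete. We ask the corresponding extremal question: *what length lets $K$ sequences reach that rate whatever the traffic is?*

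The closest earlier work concerns a single pattern, no time constraint, and cover rate 1. Charalampopoulos et al. [2] call such a pattern a *subsequence cover*. They proved that over $k\ge4$ letters the worst-case length of a shortest one lies between $5\cdot2^{k-2}-1$ and $2^{k-1}k!$. They also compute the coverage of a given pattern in linear time and mention partial covers as a possible use. We know of no earlier length bound for partial subsequence covers beyond the one inherited from complete covers. Kociumaka et al. [3] studied partial covers by contiguous occurrences, for which the length is not bounded in terms of $k$.

We show that giving up a fixed fraction $\varepsilon$ of the log makes the length polynomial in $k$, and we determine the degree up to an absolute constant factor. For one sequence the degree lies between $\frac32(\lceil1/\varepsilon\rceil-1)$ and $1+10/\varepsilon$. For $K$ sequences it is $\Theta(\varepsilon^{-1/K})$.

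Several ingredients have precedents. Axenovich et al. [4] found twins in words by embedding one subsequence twice, with a shift by a block. Their regularity lemma allows exponentially many parts when it has to resolve letters of density $1/k$. Choosing a random scale is the idea behind the local repetition lemma of Feige et al. [5]. Both lemmas control letter frequencies, whereas we must find almost all letters *in the same order* in two blocks. For this we use a recursively defined quantity in the spirit of the capacity that Lyons [6] related to percolation on trees. Our lower bound combines words of very different periods, a device used for example by Bukh and Ma [7], with permutations that have only short common subsequences [8].

In this paper, we first define the problem and state the main theorem. Next we prove the upper bound by a randomized algorithm. Then we construct logs that force long sequences. Lastly we draw two consequences for screening.

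## II. Preliminaries

We use the model of [1]. An *incident* is a pair $(t,e)$ of a time and an event, and an *incident database* $D$ is a finite nonempty set of incidents. We list $D$ in order of time, breaking ties in a fixed way. Its *attack period* is the time from its first incident to its last. A maximum delay $T_{\max}>0$ is fixed throughout.

*Definition 1 (ED sequences and cover rate):* An *ED sequence of length $r$* is $\pi=(a_1,\tau_1,\ldots,\tau_{r-1},a_r)$, where the $a_i$ are events and $0<\tau_i\le T_{\max}$. A *match* of $\pi$ is a sublist $(t_1,a_1),\ldots,(t_r,a_r)$ of $D$ with $t_{i+1}-t_i\le\tau_i$ for all $i<r$. An incident is *covered* by $\pi$ if it belongs to a match. The *cover rate* of a set $P$ of ED sequences is the fraction of incidents covered by some member of $P$.

Raising a delay destroys no match. We therefore take every $\tau_i=T_{\max}$ and identify $\pi$ with the word $a_1\cdots a_r$.

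*Definition 2 ($(k,B)$-databases):* Let $k\ge2$ and $B\ge1$ be integers. We call $D$ a *$(k,B)$-database* if

(a) it contains at most $k$ distinct events,

(b) its attack period is at most $B\,T_{\max}$, and

(c) consecutive incidents are at most $T_{\max}$ apart.

The number of incidents is unrestricted. Some condition like (c) is necessary: if $k$ events occur once each, more than $T_{\max}$ apart, then $K$ sequences of any length have cover rate at most $K/k$.

When $B=1$, the delays impose no constraint and $D$ is simply a word. Accordingly, we say that $\pi$ *covers* a position of a word if the position lies in an occurrence of $\pi$ as a subsequence.

*Definition 3 (Screening length):* For an integer $K\ge1$ and $0<\varepsilon<1$, let $R_K(k,B,\varepsilon)$ be the least $R$ such that every $(k,B)$-database has a set of at most $K$ ED sequences, each of length at most $R$, with cover rate at least $1-\varepsilon$.

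Our main result is the following.

*Theorem 1:*

(a) Fix $K\ge1$ and $0<\varepsilon<1$, and let $\theta=\varepsilon^{-1/K}$. There is $k_0=k_0(K,\varepsilon)$ such that for all $k\ge k_0$ and all $B$,
$$B\,k^{\theta/2}\le R_K(k,B,\varepsilon)\le B\,k^{12\theta}.$$

(b) There is an absolute constant $k_1$ such that for all $k\ge k_1$, all $B$, and all $\varepsilon$ with $k^{-1/7}\le\varepsilon\le1/2$,
$$B\,k^{1/(8\varepsilon)}\le R_1(k,B,\varepsilon)\le B\,k^{12/\varepsilon}.$$

We derive it at the end of Section IV from the more precise Theorems 2 and 3.

## III. Short Sequences with High Cover Rate

We cut a word into equal blocks. For each block we take a common subsequence of its two neighbors, and we concatenate the results. A position is then covered if its event appears in the subsequence chosen for its block. The work lies in finding a block length for which this usually happens.

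### A. A random common subsequence

Let $\#$ be a blank symbol, which is not an event. In this subsection, words may contain blanks and their lengths are powers of two. We write $U_0$ and $U_1$ for the two halves of $U$.

**Procedure** ALIGN$(U,V)$;

**Input:** words $U,V$ of the same length;

**Output:** a set of pairs, each consisting of a position of $U$ and a position of $V$;

1) If $|U|=1$, return the only pair.
2) Otherwise return one of the following, each with probability $1/3$, using independent randomness in all calls:
   - ALIGN$(U_0,V_0)\ \cup$ ALIGN$(U_1,V_1)$;
   - ALIGN$(U_0,V_1)$;
   - ALIGN$(U_1,V_0)$.

The returned pairs increase strictly in both coordinates. Read them in order. Whenever both positions of a pair carry the same event, write that event down unless it has been written already. The resulting word $C(U,V)$ is a common subsequence of $U$ and $V$ with no repeated event.

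*Definition 4 (Spread):* For an event $a$, the *spread* $s_a(U)\in[0,1]$ is defined as follows. If $|U|=1$, it is 1 when $U=a$ and 0 otherwise. If $|U|>1$, put $u_i=s_a(U_i)$ and let
$$s_a(U)=u_0u_1+\frac{u_0(1-u_1)+u_1(1-u_0)}{\sqrt3}.\tag{1}$$

*Lemma 1:* The event $a$ appears in $C(U,V)$ with probability at least $s_a(U)\,s_a(V)$.

*Proof:* We use induction on $|U|$, the case $|U|=1$ being clear. Let $u_i=s_a(U_i)$ and $v_i=s_a(V_i)$. By the induction hypothesis, the probability is at least
$$\tfrac13\bigl[\,1-(1-u_0v_0)(1-u_1v_1)+u_0v_1+u_1v_0\,\bigr].\tag{2}$$
Both (2) and $s_a(U)s_a(V)$ are affine in each of $u_0,u_1,v_0,v_1$. So it suffices to compare them on $\{0,1\}^4$.

If $u_0=u_1=0$ or $v_0=v_1=0$, the product is 0. Otherwise two, three or four of the variables equal 1. In these cases (2) equals $1/3$, $2/3$ and $1$, respectively, while the product equals $1/3$, $1/\sqrt3$ and $1$. ■

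The spread also satisfies an exact counting identity. Put $\beta=2/\sqrt3-1$. Let $|U|=2^H$, and halve $U$ repeatedly. For a position $x$ and $0\le h<H$, consider the piece of length $2^{h+1}$ that contains $x$. Let $U^h(x)$ be the half of this piece that does not contain $x$.

*Lemma 2:* For every event $a$,
$$\sum_{x:\,U[x]=a}\ \prod_{h=0}^{H-1}\Bigl(1+\beta\bigl(1-s_a(U^h(x))\bigr)\Bigr)=2^Hs_a(U).$$

*Proof:* The case $H=0$ is the definition. For $H>0$, the induction hypothesis on the two halves shows that the left side equals
$$2^{H-1}\bigl[u_0(1+\beta(1-u_1))+u_1(1+\beta(1-u_0))\bigr].$$
By (1), the bracket equals $2s_a(U)$. ■

The right side is at most $2^H$. Thus a typical position cannot have many scales at which its event is poorly spread in the adjacent piece. We now make this precise.

### B. Choosing the block length

Let $w$ be a word of length $n\ge1$ with at most $k$ distinct events, and let $H=\lceil\log_2n\rceil$. Extend $w$ by blanks in both directions. Choose $\omega$ uniformly from $\{0,\ldots,2^H-1\}$. For $0\le h\le H$, the *$h$-blocks* are the factors on the intervals $[\omega+i2^h,\ \omega+(i+1)2^h)$, $i\in\mathbb Z$.

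Let $x$ be a position of $w$ that carries $a$. Let $I^-$ and $I^+$ be the $h$-blocks just before and just after the one containing $x$. Define
$$d_h^-(x)=1-s_a(I^-),\qquad d_h^+(x)=1-s_a(I^+).$$

*Lemma 3:* With $x$ ranging over the positions of $w$,
$$\frac1n\sum_x\sum_{h=0}^{H-1}\mathbb E\bigl[d_h^-(x)+d_h^+(x)\bigr]\le10\log_2(3k).$$

*Proof:* Exactly one of $I^-$ and $I^+$ lies in the same $(h+1)$-block as $x$. Let $d_h(x)$ be the corresponding one of $d_h^-(x)$ and $d_h^+(x)$. The $h$-blocks are determined by $\omega\bmod2^h$. The next bit of $\omega$ is uniform and independent of this residue, and it decides which neighbor is selected. Hence
$$\mathbb E\bigl[d_h^-(x)+d_h^+(x)\bigr]=2\,\mathbb E\,d_h(x).$$

By convexity, $(1+\beta)^d\le1+\beta d$ for $0\le d\le1$. Sum Lemma 2 over the events of $w$ and over the $H$-blocks that meet $w$. The expected number of these blocks is $1+(n-1)/2^H$, so
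$$\mathbb E\sum_x(1+\beta)^{\sum_hd_h(x)}\le k\,(2^H+n-1)\le3kn.$$
Jensen's inequality now gives
$$\frac1n\sum_x\sum_h\mathbb E\,d_h(x)\le\frac{\log_2(3k)}{\log_2(1+\beta)}.$$
Finally, $(1+\beta)^{10}=(4/3)^5>4$, so $\log_2(1+\beta)>1/5$. ■

**Algorithm** FIND_PARTIAL_COVER (FPC);

**Input:** $w$: a word of length $n$ with at most $k$ distinct events ($k\ge2$), $\varepsilon$: a number in $(0,1)$;

**Output:** a word $\pi$;

1) Let $L:=\lceil10\log_2(3k)/\varepsilon\rceil$. If $n\le2^L$, output $w$ and stop.
2) Choose $\omega$ as above. Independently, choose $h$ uniformly from $\{H-L,\ldots,H-1\}$.
3) Let $I_1,\ldots,I_b$ be the $h$-blocks that meet $w$. For $1<i<b$, let $C_i:=C(I_{i-1},I_{i+1})$.
4) Output $\pi:=C_2C_3\cdots C_{b-1}$.

*Lemma 4:* The output of FPC is a possibly empty subsequence of $w$ of length at most $k2^L-2$. The expected number of positions that it leaves uncovered is at most $\varepsilon n$.

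*Proof:* This is clear if FPC stops at Step 1. Otherwise $H>L$ and $b\le2^L+1$, so $|\pi|\le k(2^L-1)\le k2^L-2$. Embedding each $C_i$ in $I_{i-1}$ shows that $\pi$ is a subsequence of $w$.

Let $x\in I_i$ carry $a$, where $1<i<b$, and suppose that $C_i=YaZ$. Embed

- each $C_j$ with $j<i$ in $I_{j-1}$,
- $Y$ in $I_{i-1}$, the event $a$ at $x$, and $Z$ in $I_{i+1}$, and
- each $C_j$ with $j>i$ in $I_{j+1}$.

This is an occurrence of $\pi$ through $x$. By Lemma 1, given $\omega$ and $h$, the position $x$ is uncovered with probability at most $d_h^-(x)+d_h^+(x)$. The same bound holds in $I_1$ and $I_b$, because one neighboring block is then entirely blank and has spread 0.

Averaging over $\omega$ and $h$ and applying Lemma 3, the expected uncovered fraction is at most $10\log_2(3k)/L\le\varepsilon$. ■

FPC never computes a spread, and it reads little of $w$. A call of ALIGN makes $4/3$ recursive calls on average, and $\log_2(4/3)<0.42$. So if $w$ is stored as an array over $\{1,\ldots,k\}$, the expected running time is $O(2^L(k+n^{0.42}))$.

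### C. Several sequences and long attack periods

*Theorem 2:* For all $k\ge2$, $B\ge1$, $K\ge1$ and $0<\varepsilon<1$,
$$R_K(k,B,\varepsilon)\le2Bk\,(3k)^{10\,\varepsilon^{-1/K}}.$$

*Proof:* Put $\delta=\varepsilon^{1/K}$ and $L=\lceil10\log_2(3k)/\delta\rceil$.

First consider a word $v$. By Lemma 4, some subsequence $\pi_1$ of length at most $k2^L-2$ leaves at most $\delta|v|$ positions uncovered. Delete the covered positions and repeat on the remaining word, for $K$ rounds in all. An occurrence in a remaining word is also an occurrence in $v$. We obtain possibly empty subsequences $\pi_1,\ldots,\pi_K$ of $v$ that together leave at most $\delta^K|v|=\varepsilon|v|$ positions uncovered.

Now split a $(k,B)$-database into at most $B$ nonempty groups of consecutive incidents, each spanning time at most $T_{\max}$. If a group has at least two incidents, write its word as $ava'$ with events $a,a'$. Its *$i$-th piece* is $a\pi_ia'$, where $\pi_i$ is obtained from $v$ as above. For a group with one incident, every piece is the event of that incident.

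Let $\Pi_i$ be the concatenation of the $i$-th pieces of all groups. Then
$$|\Pi_i|\le Bk2^L\le2Bk(3k)^{10/\delta}.$$
In each group take the first incident, the last incident, and any occurrence of that group's $\pi_i$ between them. The union is a match of $\Pi_i$: delays inside a group are at most $T_{\max}$ by construction, and delays between groups are at most $T_{\max}$ by Definition 2(c). Hence $\Pi_1,\ldots,\Pi_K$ leave at most a fraction $\varepsilon$ of each group uncovered. ■

## IV. Databases That Force Long Sequences

At most places in a word, the leftmost and rightmost occurrences of a pattern are separated by a distance of one definite order of magnitude. We superimpose $m$ *levels* of traffic, each of which defeats one range of such distances. A short pattern then misses some level almost everywhere. To defeat $K$ patterns, we let each event combine $K$ levels.

### A. A word with many levels

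The following standard estimate appears in a similar form in [8].

*Lemma 5:* For every integer $p\ge18$ there are $p$ permutations of $\{1,\ldots,p^2\}$, no two of which have a common subsequence of length $3p$.

*Proof:* Let $\ell=3p$. Two independent uniform permutations have a common subsequence of length $\ell$ with probability at most
$$\binom{p^2}{\ell}\frac1{\ell!}\le\Bigl(\frac{\mathrm e^2p^2}{\ell^2}\Bigr)^{\ell}=(\mathrm e/3)^{6p}<0.6^p.$$
Since $p^2\,0.6^p<1$ for $p\ge18$, a union bound over the pairs finishes the proof. ■

Fix integers $m\ge K\ge1$, $G\ge2$ and $y\ge1$. Put
$$M=\binom mK,\quad p=18G^2y,\quad q=p^2,\quad\nu=Gy,\quad Q=yq,\quad N=GQ^m.$$
Concatenate $3\nu\le p$ of the permutations from Lemma 5, and repeat the result forever. Call this infinite word $f(0)f(1)\cdots$.

The numbers $0,\ldots,N-1$ are called *cells*. For a level $j\in\{0,\ldots,m-1\}$ and a cell $z$, let
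$$f_j(z)=f\bigl(\lfloor z/Q^j\rfloor\bigr).$$
We partition the cells into consecutive intervals in three nested ways:

- *$j$-runs* of $Q^j$ cells, on which $f_j$ is constant;
- *$j$-rows* of $q$ runs, along which $f_j$ reads one permutation;
- *$j$-segments* of $\nu$ rows, that is, of $GQ^{j+1}$ cells.

All these lengths divide $N$. Any $3\nu$ consecutive $j$-rows carry different permutations.

Define a word $W$ by writing the cells in order. Cell $z$ is written as the $M$ events
$$\bigl(J,\ (f_j(z))_{j\in J}\bigr),\qquad J\subseteq\{0,\ldots,m-1\},\ |J|=K,$$
in a fixed order of the sets $J$. Such an event *involves* the levels in $J$. The word $W$ has length $MN$ and at most $Mq^K$ distinct events.

*Definition 5 (Saturated cells):* A pattern $\pi$ *saturates* a cell if, for every level $j$, it covers a position of that cell whose event involves $j$.

*Lemma 6:* A pattern $\pi$ saturates at most $3mN/G+|\pi|$ cells of $W$.

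*Proof:* We may assume that $\pi$ is a nonempty subsequence of $W$. As in [2], consider its leftmost and rightmost occurrences. Let $\lambda_i$ and $\rho_i$ be the cells containing their $i$-th positions. Both are nondecreasing in $i$. Call the interval $[\lambda_i,\rho_i]$ *arc $i$*, and call $\rho_i-\lambda_i$ its length.

If the $i$-th position of some occurrence lies in cell $z$, then arc $i$ contains $z$, and the cells $\lambda_i,z,\rho_i$ all contain the $i$-th event of $\pi$. For each level $j$ that this event involves, we get
$$f_j(\lambda_i)=f_j(z)=f_j(\rho_i).\tag{3}$$

Let $z$ be saturated, and let $\Lambda$ be the greatest length of an arc containing $z$. Assign to $z$ the least $j\ge0$ with $\Lambda<GQ^{j+1}$. Since $\Lambda<N$, we have $j<m$. By saturation, we can also assign to $z$ an arc $i$ that contains $z$ and satisfies (3). Its length is less than $GQ^{j+1}$. We count the saturated cells in three cases.

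*Case 1: arc $i$ lies in one $j$-run and $j=0$.* Then $z=\lambda_i$. There are at most $|\pi|$ such cells.

*Case 2: arc $i$ lies in one $j$-run and $j\ge1$.* Fix $j$. By its minimality, $\Lambda\ge GQ^j$. So the $j$-run of $z$ contains an arc $i$ and meets an arc $i'\ne i$ of length at least $GQ^j$. Call a run *forward* if it has such a pair with $i'>i$, and *backward* if it has one with $i'<i$.

Suppose that run number $\alpha$ is forward. Since $\lambda_{i'}\ge\lambda_i$ and arc $i'$ meets the run, $\lambda_{i'}$ lies in the run. Hence $\rho_{i'}$ lies in a run with number at least $\alpha+G$. If a later run contains an arc $i''$, then $\lambda_{i''}>\lambda_{i'}$. This forces $i''>i'$ and $\rho_{i''}\ge\rho_{i'}$, so that run also has number at least $\alpha+G$.

Thus each forward run is followed by $G-1$ runs that exist and are not forward. Forward runs therefore contain at most $N/G$ cells. By symmetry, so do backward runs. This case gives at most $2N/G$ cells for each $j$.

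*Case 3: the ends of arc $i$ lie in different $j$-runs.* Each value occupies only one run of a row, so by (3) the ends lie in different $j$-rows. Fix $j$ and a $j$-segment $Y$. Let $A$ be the set of values $f_j(z)$ over the cells $z\in Y$ that fall in this case with this $j$. For each value in $A$, select one such cell and its arc.

The selected arcs meet $Y$ and are shorter than a segment. They therefore lie within at most $3\nu$ consecutive rows. Their values are distinct, so by (3) their left ends lie in distinct runs, and so do their right ends. Both sequences of runs increase with the arc index.

The pair (row of $\lambda_i$, row of $\rho_i$) is nondecreasing in both coordinates, so it takes fewer than $6\nu$ values on the selected arcs. The selected arcs with one given pair spell a common subsequence of two different permutations, so there are fewer than $3p$ of them. Hence
$$|A|\le18\nu p=q/G.$$
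Each value of $f_j$ occupies a fraction $1/q$ of $Y$. Summing over the segments, this case gives at most $N/G$ cells for each $j$.

Adding the three cases over all levels proves the lemma. ■

### B. A database with a long attack period

Repeating $W$ does not suffice, because one pattern could serve every copy. We color the copies to prevent this.

Given $B$, let $d\ge0$ be the largest integer with $G^d\le B$. For $d\ge1$ there is a cyclic word of length $G^d$ over $G$ symbols in which every word of length $d$ occurs exactly once (a de Bruijn sequence [9]). Cut it open to get $g=g_0\cdots g_{G^d-1}$. For $d=0$, let $g$ be a single symbol. A word of length $\kappa\ge1$ occurs as a factor of $g$ at most $G^{d-\kappa}$ times if $\kappa<d$, and at most once if $\kappa\ge d$.

The database $D^*$ consists of $G^d$ *bursts*. Burst $i$ is a copy of $W$ in which every event is tagged with the *color* $(g_i,\ i\bmod2)$. Its incidents have distinct increasing times in the interval
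$$\Bigl[\tfrac{3i}4\,T_{\max},\ \tfrac{3i+1}4\,T_{\max}\Bigr].$$
The attack period is at most $B\,T_{\max}$, and consecutive incidents are at most $T_{\max}$ apart. So $D^*$ is a $(2GMq^K,B)$-database. It has $N^*=NG^d$ cells and $MN^*$ incidents. We apply Definition 5 to its cells, with covering as in Definition 1.

*Lemma 7:* An ED sequence $\pi$ saturates at most $3mN^*/G+|\pi|$ cells of $D^*$.

*Proof:* Split $\pi$ into its maximal one-color factors, and let $\kappa$ be their number. Bursts $i$ and $i+2$ are more than $T_{\max}$ apart, so a match cannot skip a burst. Consecutive bursts have different colors. Hence every match puts the $\kappa$ factors into $\kappa$ consecutive bursts, one in each, and the colors of $\pi$ prescribe the corresponding factor of $g$.

If $\kappa<d$, all matches together visit at most $\kappa G^{d-\kappa}\le G^{d-1}$ bursts. These contain at most $N^*/G$ cells.

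If $\kappa\ge d$, all matches use the same $\kappa$ bursts. In each of them, every covered incident lies in an occurrence of the factor assigned to that burst. Apply Lemma 6 to each factor and add the bounds. ■

*Theorem 3:* Let $m\ge K\ge1$ and $M=\binom mK$, and suppose that $0<\varepsilon<1/M$. Put
$$\eta=1-\varepsilon M,\qquad G=\lceil6mK/\eta\rceil,\qquad\xi=\Bigl(\frac k{2GM}\Bigr)^{1/(2K)}.$$
If $\xi\ge18G^2$, then for every $B$,
$$R_K(k,B,\varepsilon)\ge\frac{\eta B}{2K}\Bigl(\frac{\xi^3}{144\,G^2}\Bigr)^m.$$
In particular, for fixed $K,m,\varepsilon$ as above, $R_K(k,B,\varepsilon)=\Omega(B\,k^{3m/(2K)})$.

*Proof:* Take $y=\lfloor\xi/(18G^2)\rfloor\ge1$ in the construction. Then $\xi/2\le p\le\xi$. It follows that $2GMq^K\le k$, so $D^*$ is a $(k,B)$-database. It also follows that
$$Q=\frac{p^3}{18G^2}\ge\frac{\xi^3}{144G^2}.$$

Let $P$ consist of at most $K$ sequences of length at most $R$, with cover rate at least $1-\varepsilon$ on $D^*$. By Lemma 7 and the choice of $G$, at least $(1-\eta/2)N^*-KR$ cells are saturated by no member of $P$.

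Consider such a cell. For each $\pi\in P$, choose a level such that $\pi$ covers no incident of the cell involving it. Some $K$-element set $J$ contains all the chosen levels. The incident of the cell that belongs to $J$ is covered by no member of $P$.

Each of these cells thus contains an uncovered incident. There are at most $\varepsilon MN^*=(1-\eta)N^*$ uncovered incidents in all. Therefore
$$KR\ge\frac\eta2N^*=\frac\eta2\,G^{d+1}Q^m\ge\frac\eta2\,B\,Q^m.\qquad■$$

### C. Proof of Theorem 1

*Proof:* Since $\theta>1$, we have $2k(3k)^{10\theta}\le k^{12\theta}$ whenever $k\ge2\cdot3^{10}$. So both upper bounds follow from Theorem 2.

For the lower bound in (a), let $m\ge K$ be the largest integer with $\binom mK<1/\varepsilon$. Using $K!\ge2(K/\mathrm e)^K$, we get
$$\frac1\varepsilon\le\binom{m+1}K\le\frac{2m^K}{K!}\le\Bigl(\frac{\mathrm em}K\Bigr)^K.$$
Hence $3m/(2K)\ge3\theta/(2\mathrm e)>\theta/2$, and Theorem 3 gives the claim for large $k$.

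For (b), take $K=1$ and $m=\lfloor1/(2\varepsilon)\rfloor$. Then $1/(4\varepsilon)\le m\le k^{1/7}$, $\eta\ge1/2$ and $G\le12m$. It follows that $\xi^2\ge k^{5/7}/24$ and $18G^2\le2592\,k^{2/7}$. For $k$ above an absolute constant we therefore have $\xi\ge18G^2$ and
$$\frac{\xi^3}{144G^2}\ge\frac{\xi^2}8\ge4\sqrt k.$$
Theorem 3 yields $R_1(k,B,\varepsilon)\ge\frac B4(4\sqrt k)^m\ge B\,k^{1/(8\varepsilon)}$. ■

Two other choices of $m$ in Theorem 3 are informative. For $K=1$ and fixed $\varepsilon$, the choice $m=\lceil1/\varepsilon\rceil-1$ gives the exponent $\frac32(\lceil1/\varepsilon\rceil-1)$ quoted in the Introduction. The choice $m=K$ shows that any fixed number of sequences needs length $\Omega(Bk^{3/2})$ to guarantee any fixed positive cover rate, however small.

## V. Application to Screening

### A. The number of sequences

The proof of Theorem 2 chooses the sequences one at a time, each on the traffic left by its predecessors. Theorem 1 shows that choosing them jointly improves the worst-case exponent by at most a constant factor. It also determines how many sequences keep that exponent bounded.

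*Corollary 1:* Let $0<\varepsilon<1$. On every $(k,B)$-database, $\lceil\log_2(1/\varepsilon)\rceil$ sequences of length at most $2Bk(3k)^{20}$ reach cover rate $1-\varepsilon$. Conversely, fix $K$, $\varepsilon$ and $A\ge1$. If $R_K(k,1,\varepsilon)=O(k^A)$ as $k\to\infty$, then
$$K\ge\frac{\log(1/\varepsilon)}{\log(2A)}.$$

*Proof:* For $K=\lceil\log_2(1/\varepsilon)\rceil$ we have $\varepsilon^{-1/K}\le2$, and Theorem 2 applies. For the converse, Theorem 1(a) gives $\varepsilon^{-1/K}\le2A$. ■

### B. Event patterns with wildcards

The screening method of [1] uses *event pattern delay sequences* (EPD sequences). In these, each event is replaced by a wildcard pattern that may match several events. Only wildcard patterns of at least a prescribed size are admitted. Let $\mathcal F$ be any family of admitted event patterns.

*Corollary 2:*

(a) Suppose that $D$ satisfies Definition 2(b) and (c), and that $k\ge2$ members of $\mathcal F$ together match all its events. Then at most $K$ EPD sequences over $\mathcal F$, of length at most the bound in Theorem 2, reach cover rate $1-\varepsilon$.

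(b) Suppose that there are $k$ events, no two of which are matched by the same member of $\mathcal F$. Then, under the hypotheses of Theorem 3, its lower bound also holds for EPD sequences over $\mathcal F$.

*Proof:* For (a), label each incident with one of the $k$ patterns that matches its event, and apply the proof of Theorem 2 to the list of labels. For (b), build $D^*$ from the given events. On this database, an EPD sequence over $\mathcal F$ either has no match or has the same matches as an ED sequence of equal length. ■

## VI. Conclusions

We determined the worst-case length of $K$ screening patterns with cover rate $1-\varepsilon$ on $(k,B)$-databases. For fixed $K$ and $\varepsilon$ and large $k$, it is $B\,k^{\Theta(\varepsilon^{-1/K})}$. The upper bound comes from a random alignment of nearby blocks, and the lower bound from traffic that defeats every scale of alignment. These are worst-case results with large constants, and they make no prediction about observed darknet traffic.

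Two questions remain open. The first is the constant in the exponent, which for one sequence and small $\varepsilon$ lies between $3/2$ and $10$. The second is the behavior for $\varepsilon<k^{-1/7}$, where the problem approaches that of complete subsequence covers [2].
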